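# Discriminant dimension for mixtures of elliptical distributions: the Gaussian and Student exceptions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that an observation $X\in\mathbf R^d$, $d\ge2$, has to be assigned to one of $q$ different elliptical populations. A statistic $T(X)$ loses nothing for this purpose if the posterior probabilities of the populations can be computed from it. We ask how many coordinates such a statistic must have when only continuity is required of it.

Two reductions are always available. One consists of the $q-1$ log-likelihood ratios. The other consists of the $q$ squared Mahalanobis distances, of which some number $r\le\min(d,q)$ are functionally independent. So $\min(r,q-1)$ coordinates suffice, at least locally. Gaussian populations sometimes need fewer, as linear discriminant analysis shows. Which other populations do?

Linear reductions of Gaussian mixtures were described by Rudzkis and Radavičius (1999). Radavičius (2001) showed that elliptical populations with a common continuous generator admit a non-trivial linear reduction only if they are Gaussian. For the other generators he proposed the statistic $(X_H,|X-X_H|)$, where $X_H$ is the projection onto a *discriminant space* $H$. Bura and Forzani (2015) obtained results of the same kind for regression. For two populations, Atoui and Cohen (2026) determined when one Mahalanobis distance is sufficient, and Zabolotnii (2026) studied when the log-odds are affine in the two squared distances. In these characterizations the form of the statistic is prescribed. The general theory of Barankin and Katz (1959) expresses the least dimension as the rank of a Jacobian, but does not say for which models that rank is deficient.

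We answer the question for generators that are positive, continuously differentiable and constant on no interval. The centres and scatter matrices are arbitrary, and each population may have its own generator. Among statistics continuous on an open set of full measure, the least dimension is $r$ or $r-1$, and Theorem 1 decides which. The value $r-1$ is possible only if every population whose Mahalanobis distance depends on the other distances is *Gaussian or Student*. Thus, when nonlinear statistics are admitted, exactly one new family joins the Gaussian one. Theorem 2 lists the exceptional configurations for a common generator and proportional scatter matrices.

For example, take four translates of one spherical distribution in $\mathbf R^3$, centred at the vertices of a parallelogram. Gaussian populations need two coordinates. Student populations need two if the parallelogram is a rectangle, and three otherwise. Every other generator of the above kind needs three.

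Student laws also appear in the Darmois–Koopman–Pitman theorem of Gayen and Kumar (2022). That theorem concerns growing samples and modified likelihoods. Here there is one observation, and sufficiency has its ordinary meaning.

## 2. Discriminant dimension definition

Let $d\ge2$ and $q\ge2$. The $i$th population has prior probability $p_i>0$ and density

$$f_i(x)=h_i\big(Q_i(x)\big),\qquad Q_i(x)=(x-M_i)^TA_i(x-M_i),$$

where $A_i$ is symmetric and positive definite. The normalizing constant is included in the generator $h_i$. No moments are required. Throughout we assume the following.

**(A)** *The $q$ distributions are pairwise different. Each $h_i$ is positive and continuously differentiable on $(0,\infty)$, and is constant on no interval.*

The posterior probabilities $\pi_i=p_if_i/\sum_jp_jf_j$ and the vector

$$L=\big(\log(f_2/f_1),\dots,\log(f_q/f_1)\big)$$

determine each other. We consider them away from the centres $M_i$.

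DEFINITION 1. Let $U\subset\mathbf R^d$ be an open set whose complement has Lebesgue measure zero. A continuous mapping $T\colon U\to\mathbf R^k$ is a *discriminant statistic* if $T(x)=T(y)$ implies $\pi_i(x)=\pi_i(y)$ for all $i$. The least $k$ for which such $U$ and $T$ exist is the *discriminant dimension* (DD), denoted by $k_*$.

This is the dimension of a minimal discriminant statistic in the sense of Radavičius (2001), for a class of mappings that includes all continuous ones. The implication has to be required pointwise, since there are continuous real functions on $\mathbf R^d$ that are one-to-one off a null set (Denny (1964)).

The following lemma is a version of the rank principle of Barankin and Katz (1959).

**Lemma 1.** *(i) If the differential of $L$ has rank $\rho$ at some point, then $k_*\ge\rho$.*

*(ii) Let $k\ge1$. If almost every point has a neighbourhood on which $L$ is a function of a continuous $\mathbf R^k$-valued mapping, then $k_*\le k$.*

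*Proof.* (i) The rank is at least $\rho$ on a non-empty open set, which meets $U$. Hence $U$ contains a $\rho$-dimensional disc on which $L$, and therefore $T$, is injective. Invariance of domain gives $k\ge\rho$.

(ii) Cover $\mathbf R^d$, up to a null set, by countably many disjoint open cubes, each lying in one of the given neighbourhoods. Compose the corresponding mappings with homeomorphisms of $\mathbf R^k$ onto disjoint balls. ∎

For $I\subset\{1,\dots,q\}$, let $r(I)$ be the maximal rank over $x$ of the vectors $\nabla Q_i(x)=2A_i(x-M_i)$, $i\in I$. It is attained off a proper algebraic set. By the Jacobian criterion it is the largest number of algebraically independent polynomials among $Q_i$, $i\in I$. Put $r=r(\{1,\dots,q\})$.

DEFINITION 2. A *circuit* is a minimal set $C$ with $r(C)<|C|$. A population is *dependent* if its index belongs to a circuit, that is, if its removal does not decrease $r$. The set of such indices is denoted by $N$.

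For generic $x$, the gradients with indices outside $N$ are linearly independent modulo the remaining ones. Hence

$$r=r(N)+q-|N|. \tag{1}$$

Neither $r$ nor $N$ depends on the generators.

## 3. Characterization of DD

On the open dense subset of $(0,\infty)$ where $h_i'\ne0$, put

$$w_i=-h_i/h_i'.$$

A population is *Gaussian* if $h_i(t)=ce^{-t/\beta}$ with $\beta>0$; then $w_i=\beta$. It is *Student* if $h_i(t)=c(t+\gamma)^{-\kappa}$ with $\gamma>0$ and $\kappa>d/2$. Then $w_i(t)=(t+\gamma)/\kappa$, and the number of degrees of freedom is $2\kappa-d$.

**Theorem 1.** *Assume (A). Then $k_*$ equals $r$ or $r-1$. It equals $r-1$ if and only if both of the following conditions hold:*

*(a) each dependent population is Gaussian or Student;*

*(b) for every $x$, the $(d+1)\times|N|$ matrix*

$$\begin{pmatrix}A_i(x-M_i)\\ w_i(Q_i(x))\end{pmatrix}_{i\in N} \tag{2}$$

*has rank at most $r(N)$.*

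REMARK 1. If $N$ is empty, the conditions are vacuous and $k_*=q-1$. Under (a) the entries of (2) are polynomials in $x$, so (b) is a finite system of algebraic equations in the parameters.

The proof rests on a functional equation. Let $\{1,\dots,n\}$ be a circuit with $n\ge3$, and write $Q=(Q_1,\dots,Q_n)$. The Zariski closure of $Q(\mathbf C^d)$ is a hypersurface $V=\{P=0\}\subset\mathbf C^n$. Here $P$ is a real polynomial, irreducible over $\mathbf C$, that involves every variable. Thus none of the derivatives $P_i=\partial P/\partial t_i$ vanishes identically on $V$. The polynomials $\lambda_i(x)=P_i(Q(x))$ are therefore non-zero, and differentiation of $P(Q(x))=0$ gives

$$\sum_{i=1}^n\lambda_i(x)A_i(x-M_i)=0. \tag{3}$$

**Proposition 1.** *Let $w_1,\dots,w_n$ be any continuous real functions without zeros such that*

$$\sum_{i=1}^n\lambda_i(x)\,w_i\big(Q_i(x)\big)=0 \tag{4}$$

*on a non-empty open set $B\subset\mathbf R^d$. Then there is $x^0\in B$ such that each $w_i$ coincides with a polynomial near $Q_i(x^0)$.*

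The proposition is proved in Lemmas 2–6. We first show that the $w_i$ are rational. A pole would give $V$ an additional symmetry, and we then use the positive definiteness of the $A_i$ to reach a contradiction. Points of $\mathbf C^n$ are written $t=(t_1,t')$.

**Lemma 2.** *(i) If $j\ne i$ and $s\in\mathbf C$, then $Q_j$ is non-constant on every irreducible component of the quadric $\{Q_i=s\}\subset\mathbf C^d$.*

*(ii) For all but finitely many $s$, the set $V_s=\{t':P(s,t')=0\}$ is an irreducible hypersurface.*

*Proof.* (i) The polynomial $Q_i-s$ is irreducible unless $d=2$ and $s=0$. In that case the quadric is a pair of conjugate lines through the real point $M_i$, and a real polynomial constant on one line has the same value on the other. In all cases, if $Q_j=c$ on a component, then $Q_i-s$ divides $Q_j-c$. The quotient is constant, so $Q_i$ and $Q_j$ are dependent. This is impossible in a circuit with $n\ge3$.

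(ii) The image $Q(\mathbf C^d)$ contains $V\setminus Z$ for some algebraic set $Z$ of dimension at most $n-2$. For all but finitely many $s$, the set $Z\cap\{t_1=s\}$ has dimension at most $n-3$, whereas $V_s$ has pure dimension $n-2$. If also $s\neq0$, the image of the irreducible quadric $\{Q_1=s\}$ is dense in $\{s\}\times V_s$. ∎

The next proof begins with two classical devices: smoothing by integration (see Aczél (1966)) and Abel's elimination by differentiation. For the latter, and for analytic continuation of solutions of related equations, see Pirio (2005).

**Lemma 3.** *Under the assumptions of Proposition 1, there is $x^0\in B$ such that each $w_i$ coincides with a rational function near $Q_i(x^0)$.*

*Proof.* Choose $x^0\in B$ where all $\lambda_i\ne0$ and $dQ$ has rank $n-1$. Near $t^0=Q(x^0)$ the real part of $V$ is a graph $t_n=F(t_1,\dots,t_{n-1})$, and $Q$ is a submersion onto it. The function $F$ is analytic and algebraic, with partial derivatives $F_j=-P_j/P_n\ne0$. Equation (4) becomes

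$$w_n(F)=\sum_{j<n}F_j\,w_j(t_j). \tag{5}$$

Multiply (5) by a smooth bump function $\chi(t_2)\ge0$ and integrate in $t_2$. After the substitution $u=F$, the left side is seen to be smooth in $t_1$. So are the terms with $j\ge2$. The coefficient $\int F_1\chi\,dt_2$ of $w_1(t_1)$ is smooth and non-zero. Hence $w_1$ is smooth near $t_1^0$. By symmetry every $w_i$ is smooth near $t_i^0$.

Put $\mu=F_1/F_2$. The operator $\partial_1-\mu\,\partial_2$ annihilates the left side of (5). Applying it and dividing by $F_2$, we obtain

$$\partial_1\big(\mu\,w_1(t_1)\big)=\mu\,w_2'(t_2)-\sum_{j=2}^{n-1}(\partial_j\mu)\,w_j(t_j).$$

With $t_j=t_j^0$ for $2\le j<n$, both $\mu$ and the right side are algebraic functions of $t_1$. So $w_1$ is an algebraic function times a primitive of an algebraic function. The same holds for every $w_i$. Consequently $w_i$ continues holomorphically along all paths avoiding a finite set $S_i\subset\mathbf C$, and its branches have at most power growth at the points of $S_i\cup\{\infty\}$. We include $0$ in $S_i$.

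Let $\Omega=\mathbf C^d\setminus\bigcup_iQ_i^{-1}(S_i)$, and move $x^0$ slightly so that it lies in $\Omega$. The germs $w_i\circ Q_i$ continue along all paths in $\Omega$, and (4) persists. The fundamental group of $\Omega$ is generated by loops that approach a general point of a component of some quadric $\{Q_i=s\}$, $s\in S_i$, circle that component once, and return. By Lemma 2(i), $Q_j\notin S_j$ at such a point for all $j\ne i$. Hence the loop does not change $w_j\circ Q_j$ for $j\ne i$. By (4) it does not change $w_i\circ Q_i$ either. Thus all these functions are single-valued on $\Omega$.

Each fibre of $Q_i\colon\Omega\to\mathbf C\setminus S_i$ is a smooth irreducible quadric with a proper algebraic subset removed, so it is non-empty and connected. The continuation of $w_i\circ Q_i$ is locally constant, hence constant, on each fibre. Therefore $w_i$ extends to a single-valued holomorphic function on $\mathbf C\setminus S_i$. By the growth bound it is rational. ∎

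From now on the $w_i$ denote these non-zero rational functions. Away from their poles,

$$\sum_{i=1}^n w_i(t_i)P_i(t)=0,\qquad t\in V. \tag{6}$$

Expand $P$ in monomials in $t'$, with coefficients that are polynomials in $t_1$. Since $P$ is irreducible and involves all variables, the ratios of the non-zero coefficients are not all constant. By Lüroth's theorem they generate a field $\mathbf C(G)$ for a non-constant rational function $G(t_1)$. Let $E$ be the zero set of one non-zero coefficient. Then

$$t_1,\tilde t_1\notin E,\quad G(\tilde t_1)=G(t_1)\quad\Longrightarrow\quad P(\tilde t_1,\cdot)=c\,P(t_1,\cdot)\ \text{ for some } c\ne0. \tag{7}$$

**Lemma 4.** *If $w_1$ has a pole of order $m$ at $s\in\mathbf C$, then the mapping $G$ has multiplicity at least $m+1$ at $s$. In particular, $\deg G\ge2$.*

*Proof.* By Lemma 2(i) there is $x^*\in\mathbf C^d$ with $Q_1(x^*)=s$ such that $Q_j(x^*)$ is neither a zero nor a pole of $w_j$ for any $j\ge2$. Near $t^*=Q(x^*)$ introduce holomorphic coordinates $(z,y_2,\dots,y_n)$ by

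$$z^{m+1}=\int_s^{t_1}\frac{du}{w_1(u)},\qquad y_j=\int_{t_j^*}^{t_j}\frac{du}{w_j(u)}-z^{m+1}.$$

In these coordinates,

$$\sum_i w_i(t_i)\frac{\partial}{\partial t_i}=\frac1{(m+1)z^m}\,\frac{\partial}{\partial z}.$$

By (6), $\partial P/\partial z$ vanishes on $V\setminus\{z=0\}$ near $t^*$, and by continuity on $V$. Since $P$ has no multiple factors, $\partial P/\partial z$ is a holomorphic multiple of $P$. Hence $P(z,y)$ equals $P(0,y)$ times a function without zeros.

It follows that $V$ is locally invariant under multiplication of $z$ by a primitive root of unity of order $m+1$. In the original coordinates this mapping is $(t_1,t')\mapsto(\varphi(t_1),t')$, where $\varphi$ fixes $s$ and has order $m+1$.

The mapping $Q_1\colon\mathbf C^d\to\mathbf C$ is open, so for every $t_1$ near $s$ there are points $(t_1,t')\in V$ near $t^*$. Thus $V_{t_1}$ and $V_{\varphi(t_1)}$ share a non-empty open piece. By Lemma 2(ii) they coincide for general $t_1$. The polynomials $P(t_1,\cdot)$ and $P(\varphi(t_1),\cdot)$ then have the same irreducible zero set and the same degree, so they are proportional. All the ratios of coefficients are therefore invariant under $\varphi$. Hence $G\circ\varphi=G$, and the claim follows. ∎

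Put $A(\lambda)=\sum_i\lambda_iA_i$. We distinguish two cases, according to whether $\det A(\nabla P)$ vanishes identically on $V$. In the first case we use the mapping

$$\xi(\lambda)=A(\lambda)^{-1}\sum_i\lambda_iA_iM_i,$$

which gives the critical point of $\sum_i\lambda_iQ_i$. For positive $\lambda$ it is the ridgeline mapping of Ray and Lindsay (2005).

**Lemma 5.** *If $\det A(\nabla P)$ does not vanish identically on $V$, then no $w_i$ has a pole in $\mathbf C$.*

*Proof.* Let $Z$ be the zero set of this determinant in $V$. By (3), $x=\xi(\lambda(x))$ whenever $Q(x)\notin Z$. Hence

$$t=Q\big(\xi(\nabla P(t))\big),\qquad t\in V\setminus Z. \tag{8}$$

Since $\xi$ is homogeneous of degree zero, the mapping $t\mapsto[\nabla P(t)]$ from $V\setminus Z$ to $\mathbf P^{n-1}$ is injective. Both varieties have dimension $n-1$, so it is dominant.

Call $t\in V$ *good* if every solution $\tilde t_1$ of $G(\tilde t_1)=G(t_1)$, including $t_1$ itself, is finite, lies outside $E$, and satisfies $(\tilde t_1,t')\notin Z$. As $G$ is finite-to-one, all points outside a proper algebraic subset of $V$ are good. By dominance and (8), we can fix positive numbers $\lambda'=(\lambda_2,\dots,\lambda_n)$ such that, for all but finitely many $z\in\mathbf C$, the point

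$$t(z)=Q\big(\xi(z,\lambda')\big)$$

is good and $\nabla P(t(z))$ is proportional to $(z,\lambda')$. In particular $t(z)$ is not constant.

Choose real affine coordinates in which

$$Q_1=\sum_lx_l^2,\qquad \sum_{j\ge2}\lambda_jQ_j=\sum_l\alpha_l(x_l-c_l)^2+\text{const},\qquad\alpha_l>0.$$

Then $\xi(z,\lambda')$ has coordinates $\alpha_lc_l/(z+\alpha_l)$. With $u(z)=\sum_{j\ge2}\lambda_jt_j(z)$ we get

$$t_1(z)=\sum_l\frac{\alpha_l^2c_l^2}{(z+\alpha_l)^2},\qquad u(z)=\sum_l\frac{\alpha_lc_l^2z^2}{(z+\alpha_l)^2}+\text{const}.$$

Some $c_l$ is non-zero. The two functions have the same poles on the Riemann sphere, namely the points $-\alpha_l$ with $c_l\ne0$. At such a pole,

$$u(z)/t_1(z)\to\alpha_l>0. \tag{9}$$

Suppose that $w_1$ has a pole, so that $\deg G\ge2$. Let $z$ tend to a pole of $u$ along a sequence. Then $t_1=t_1(z)\to\infty$. We choose $\tilde t_1$ with $G(\tilde t_1)=G(t_1)$ as follows. If $G$ takes the value $G(\infty)$ at a finite point, take $\tilde t_1$ near that point, so that $\tilde t_1/t_1\to0$. Otherwise $G$ is a Möbius function of a polynomial of degree at least two, and we can make $\tilde t_1/t_1$ tend to a root of unity other than $1$. In either case the limit of $\tilde t_1/t_1$ is not a positive number.

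By (7), the point $(\tilde t_1,t'(z))$ lies in $V\setminus Z$, and the gradient of $P$ there is proportional to $(\tilde z,\lambda')$ for some $\tilde z$. By (8) this point is $t(\tilde z)$. Hence $u(\tilde z)=u(z)\to\infty$, and along a subsequence $\tilde z$ tends to a pole of $u$. Now (9) shows that $\tilde t_1/t_1=t_1(\tilde z)/t_1(z)$ has a positive limit, a contradiction. The same argument applies to each $w_i$. ∎

**Lemma 6.** *If $\det A(\nabla P)=0$ on $V$, then no $w_i$ has a pole in $\mathbf C$.*

*Proof.* Let $x\in\mathbf R^d$ be generic, and choose a real vector $e\ne0$ with $A(\lambda(x))e=0$. By (3),

$$\sum_i\lambda_i(x)\nabla Q_i(x+\rho e)=0\quad\text{for all }\rho.$$

For small $\rho$ these gradients have rank $n-1$. Hence

$$\lambda(x+\rho e)\ \text{ is a non-zero multiple of }\ \lambda(x)\quad\text{for small }\rho. \tag{10}$$

Also, each $Q_i(x+\rho e)$ has degree exactly two in $\rho$.

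*Step 1: the form of a pole.* Suppose that $w_1$ has a pole $s$. Since $x$ is generic, the equation $G\circ\varphi=G$ has $\deg G$ holomorphic solutions $\varphi$ near $Q_1(x)$, all with $\varphi'\ne0$ and with values outside $E$. Take one of them. Differentiation of (7) shows that, for $t\in V$ near $Q(x)$, the gradient of $P$ at the point $(\varphi(t_1),t')\in V$ is a non-zero multiple of

$$\big(P_1(t)/\varphi'(t_1),\,P_2(t),\dots,P_n(t)\big).$$

By (10) and the assumption of the lemma, $\lambda_1(x)/\varphi'(Q_1(x+\rho e))$ is a root of the polynomial

$$z\mapsto\det\Big(zA_1+\sum_{j\ge2}\lambda_j(x)A_j\Big).$$

This polynomial does not depend on $\rho$. Since $A_1$ is positive definite, it has degree $d$ and its roots are real. Hence $\varphi'$ is a real constant, and $\varphi$ is affine.

The affine mappings that preserve $G$ form a finite group. Its elements with real slope are the identity and at most one reflection $t_1\mapsto2c-t_1$. Thus $\deg G\le2$. By Lemma 4, $\deg G=2$, so $G$ is a Möbius function of $(t_1-c)^2$. Lemma 4 now shows that $s=c$ and that the pole is simple. In particular there is only one pole.

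The reflection preserves $V$, so it takes $P$ to $\pm P$. The minus sign would make $t_1-s$ a factor of $P$. Hence $P$ is even in $t_1-s$.

Let $I$ be the set of indices for which $w_i$ has a pole. The same argument applies to each of them, so for $i\in I$

$$w_i(t_i)=\frac{b_i}{t_i-s_i}+\text{a polynomial},\qquad b_i\ne0.$$

Moreover $P(t)=\widetilde P(y)$ for a polynomial $\widetilde P$, where $y_i=(t_i-s_i)^2$ for $i\in I$ and $y_i=t_i$ otherwise. Put $b_i=0$ for $i\notin I$.

*Step 2: the polar parts satisfy the equation by themselves.* By (6) and (10), the rational function

$$\rho\mapsto\sum_i\lambda_i(x)\,w_i\big(Q_i(x+\rho e)\big)$$

is identically zero. The polynomial parts of the $w_i$ contribute a polynomial in $\rho$, and the polar parts contribute a function that tends to zero as $\rho\to\infty$. So both contributions vanish. Setting $\rho=0$ and varying $x$, we find that

$$\sum_{i\in I}\frac{b_iP_i(t)}{t_i-s_i}=2\sum_{i\in I}b_i\widetilde P_i(y)$$

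vanishes on $V$, where $\widetilde P_i=\partial\widetilde P/\partial y_i$. This is a polynomial in $t$ of lower degree than $P$, so it is zero. Thus $\widetilde P(y+\tau b)=\widetilde P(y)$ for all $y$ and $\tau$.

*Step 3: the contradiction.* Suppose that $I\neq\emptyset$. Take a zero $y$ of $\widetilde P$ at which all $\widetilde P_i(y)\ne0$. For $i\in I$ let $\beta_i$ be either square root of $b_i$. For large $\tau>0$ there is a point $t(\tau)\in V$ corresponding to $y+\tau b$ with $t_i(\tau)-s_i\sim\beta_i\sqrt\tau$ for $i\in I$. As $\tau\to\infty$, the quantity $\tau^{-1/2}P_i(t(\tau))$ tends to $2\beta_i\widetilde P_i(y)$ if $i\in I$, and to zero otherwise. Hence

$$\det\Big(\sum_{i\in I}\beta_i\widetilde P_i(y)A_i\Big)=0$$

for every choice of signs of the $\beta_i$. Choose $\omega\in\mathbf C$ such that none of the numbers $\omega\beta_i\widetilde P_i(y)$ has zero real part, and then choose the signs so that all the real parts are positive. The above matrix, multiplied by $\omega$, has a positive definite Hermitian part. It is therefore invertible, a contradiction. ∎

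Lemmas 3, 5 and 6 prove Proposition 1.

*Proof of Theorem 1.* We return to $w_i=-h_i/h_i'$. Let $W$ be the set of $x$ such that $Q_i(x)>0$ and $h_i'(Q_i(x))\ne0$ for all $i$, and every subfamily of the gradients $\nabla Q_i(x)$ has its maximal rank. By (A), $W$ is open and dense.

*Step 1: the two possible values.* On $W$ we have $\nabla\log f_i=-\nabla Q_i/w_i(Q_i)$, so the mapping $(\log f_1,\dots,\log f_q)$ has rank $r$. The rank of $L$ is $r-1$ if the image of the differential of this mapping contains $(1,\dots,1)$, and is $r$ otherwise. The first case means that there is $v\in\mathbf R^d$ with

$$v^T\nabla Q_i(x)=w_i\big(Q_i(x)\big),\qquad i=1,\dots,q. \tag{11}$$

By (1), the equations with $i\notin N$ do not affect solvability. So (11) is solvable at $x\in W$ exactly when the matrix (2) has rank $r(N)$ at $x$.

Lemma 1(i) gives $k_*\ge r-1$. It also shows that, if $k_*=r-1$, then (11) is solvable at every point of $W$. Near almost every point, the constant rank theorem expresses all the $Q_i$, and hence $L$, through $r$ of them. Lemma 1(ii) gives $k_*\le r$.

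*Step 2: sufficiency.* Assume (a) and (b). If $N$ is empty, $L$ itself has $r-1$ coordinates. Otherwise we may suppose that $1\in N$. The mapping $(\log(f_i/f_1))_{i\in N}$ is real analytic and has rank $r(N)-1$ on $W$. Hence it has this rank on an open set of full measure. The rank is positive because the populations are different. Locally, the mapping is a function of $r(N)-1$ of its coordinates. Adding the other $q-|N|$ log-likelihood ratios, and using (1) and Lemma 1(ii), we get $k_*\le r-1$.

*Step 3: necessity.* Let $k_*=r-1$. It is enough to prove (a), since (b) then extends from $W$ by continuity.

There is no circuit $\{i,j\}$ with two elements. Indeed, on $W$ the vectors $\nabla\log f_i$ and $\nabla\log f_j$ would be parallel, and both would have scalar product $-1$ with $v$. They would be equal on $W$, and so on the connected set $\mathbf R^d\setminus\{M_i,M_j\}$. The two densities would then be proportional, hence equal, contrary to (A).

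Thus any dependent population can be given the index $1$ in a circuit $\{1,\dots,n\}$ with $n\ge3$. By (3) and (11), equation (4) holds on $W$. Let $O_i\subset(0,\infty)$ be the open set of points near which $w_i$ is defined and coincides with a polynomial. Applying Proposition 1 to $W\cap Q_i^{-1}(J)$ for arbitrary open intervals $J\subset(0,\infty)$, we see that $O_i$ is dense for each $i\le n$.

Fix $s>0$. The real ellipsoid $\{Q_1=s\}$ is connected and is Zariski dense in the complex quadric. By Lemma 2(i), the analytic functions $Q_2,\dots,Q_n$ are non-constant on it. The preimages of the sets $O_j$ are therefore open and dense in the ellipsoid, and they have a common point. On a small ball $B$ around that point,

$$R=-\sum_{j=2}^n\lambda_j\cdot(w_j\circ Q_j)$$

is a polynomial, and $J=Q_1(B)$ is an open interval containing $s$. If $w_1$ coincides with a polynomial $p$ near a point of $J$, then (4) gives the polynomial identity $\lambda_1\cdot(p\circ Q_1)=R$. Hence $p$ is the same at all points of $J\cap O_1$. The equality $ph_1'=-h_1$ extends by continuity to $J$. Since $h_1>0$, it follows that $s\in O_1$.

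So $w_1$ is a single polynomial, without zeros, on $(0,\infty)$. If its degree were at least two, $h_1$ would have a positive limit at infinity, and $f_1$ would not be integrable. If $w_1$ is constant, integrability makes the constant positive, and the population is Gaussian. If the degree is one, then $h_1(t)=c(t+\gamma)^{-\kappa}$ with $\gamma\ge0$. Integrability of $t^{d/2-1}h_1(t)$ at infinity gives $\kappa>d/2$, and integrability at zero then gives $\gamma>0$. The population is Student. ∎

We now solve condition (b) when the generator is common and the scatter matrices are proportional. After an affine change of coordinates,

$$f_i(x)=\sigma_i^{-d}\,h\big(|x-M_i|^2/\sigma_i^2\big),\qquad M_1=0. \tag{12}$$

Let $H$ be the linear span of the centres, $a=\dim H$, and $x_H$ the orthogonal projection of $x$ onto $H$. The statistic $(X_H,|X-X_H|)$ of Radavičius (2001) has $a+1$ coordinates. The next theorem says exactly when fewer are enough.

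**Theorem 2.** *Assume (A) and (12). If $a=d$ or $q=a+1$, then $k_*=a$. Otherwise $k_*=a+1$, with exactly two exceptions.*

*(G) The generator is Gaussian, and $\sigma_i^2=\sigma_1^2(1+2b^TM_i)$ for some $b\in H$ and all $i$.*

*(S) The generator is Student, scaled so that $h(t)\propto(1+t/\nu)^{-(\nu+d)/2}$, and for some $c\in H$ and $\varrho>0$*

$$|M_i-c|^2+\nu\sigma_i^2=\varrho^2,\qquad i=1,\dots,q.$$

*In both exceptions $k_*=a$. It is attained by the $H$-valued statistics*

$$T_G(x)=x_H+|x|^2b\qquad\text{and}\qquad T_S(x)=\frac{x_H-c}{|x-c|^2+\varrho^2},$$

*respectively.*

*Proof.* Take $Q_i(x)=|x-M_i|^2$. Then $r=\min(a+1,d)$.

Let $a=d$. Choose $d+1$ affinely independent centres and a point $x\in W$ inside their simplex. These indices form a circuit, and $\sum_i\lambda_i(x-M_i)=0$ for the barycentric coordinates $\lambda_i>0$ of $x$. If $k_*=d-1$, then (a) gives $w_i>0$, while (11) gives $\sum_i\lambda_iw_i(Q_i(x))=0$. Hence $k_*=d$.

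Let $a<d$. For $x\notin H$, the linear relations among the vectors $x-M_i$ are exactly the affine dependencies of the centres:

$$\sum_i\lambda_i=0,\qquad\sum_i\lambda_iM_i=0.$$

If $q=a+1$, there are no non-zero relations, and $k_*=q-1=a$. Otherwise $N\ne\emptyset$. By Theorem 1 and its proof, $k_*=a$ if and only if $h$ is Gaussian or Student and (11) is solvable on $W$. Solvability means that, for fixed $x$, the numbers $w_i(Q_i(x))$ are the values of an affine function at the points $M_i$.

In the Gaussian case these numbers are proportional to $\sigma_i^2$, which gives (G). In the Student case they are proportional to

$$|x|^2-2x^TM_i+|M_i|^2+\nu\sigma_i^2.$$

The condition is then $|M_i|^2+\nu\sigma_i^2=2c^TM_i+\text{const}$ for some $c\in H$, which is (S).

Finally, in case (G), with $h(t)\propto e^{-t/2}$,

$$\log\big(f_i(x)/f_1(x)\big)=\sigma_i^{-2}M_i^TT_G(x)+\text{const}.$$

In case (S),

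$$|x-M_i|^2+\nu\sigma_i^2=\big(|x-c|^2+\varrho^2\big)\big(1-2(M_i-c)^TT_S(x)\big),$$

and the first factor cancels from all likelihood ratios. ∎

For equal scales, (G) always holds in the Gaussian case, and (S) says that the centres lie on a sphere in $H$. This gives the parallelogram example of the Introduction.

**Corollary.** *Let $d\ge2$, and let $h$ be a generator that is positive, continuously differentiable and constant on no interval. There are pairwise different populations with generator $h$ (up to normalization) for which $k_*<\min(r,q-1)$ if and only if $h$ is Gaussian or Student.*

*Proof.* The inequality forces $k_*=r-1$ and $r<q$. Hence $N\ne\emptyset$, and Theorem 1 applies. Conversely, take the centres $0,e,-e$ in (12), where $|e|=1$. Use equal scales in the Gaussian case, and $\nu\sigma_i^2=2,1,1$ in the Student case. Then $r=q-1=2$ and $k_*=1$. ∎

REMARK 2. The Student exception also occurs with non-proportional scatter matrices and $r=d$. For $x\in\mathbf R^3$ put $z=(x_1+\mathrm ix_2,\;x_3+\mathrm i)^T$. Let $f_j\propto(z^*B_jz)^{-\kappa}$, where $\kappa>3/2$ and the $B_j$ are pairwise non-proportional positive definite Hermitian $2\times2$ matrices. These are Student densities, and their ratios depend only on $z_1/z_2\in\mathbf C$. If the $B_j$ span all Hermitian matrices, the Mahalanobis distances determine $z_1/z_2$ and $x_3^2$. So $r=3$, while $k_*=2$.

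REMARK 3. Positivity of the generators cannot be omitted. In $\mathbf R^3$ let

$$Q_4=3|x|^2,\qquad Q_1=Q_4+x_1^2-x_2^2,\qquad Q_2=Q_4+x_1(x_1-x_2),\qquad Q_3=Q_4+x_1(x_1+x_2).$$

Then $r=q-1=3$ and

$$\frac1{Q_2-Q_4}+\frac1{Q_3-Q_4}=\frac2{Q_1-Q_4}.$$

This relation remains true when each $Q_i$ is replaced by $1/(1-Q_i)$. Take $h_i(t)\propto\exp(-1/(1-t))$ for $t<1$ and $h_i(t)=0$ otherwise. Almost everywhere on the common support, two of the log-likelihood ratios determine the third. Elsewhere at most three densities are positive. Hence two coordinates suffice on an open set of probability one, although the generator is neither Gaussian nor Student.
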